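# Learning Simple Causal Structures with Hidden Variables and Generic Full-Rank Tables

Claude

*Autonomous unpublished manuscript*

## Abstract

A directed acyclic graph (dag) is simple if at most one directed path leads from any node to any other. Geiger, Paz and Pearl recovered simple causal networks when all variables are observed, and proposed extending to these networks the Pearl–Tarsi method of discovering hidden causes in trees. We give such an extension for discrete networks with generic parameters in which each variable has at least as many values as its parents have jointly. Under these assumptions, a network is identifiable if and only if each hidden variable has at least two children and at least three neighbors. In that case an algorithm recovers the hidden variables, their numbers of values, the joint distribution of all variables, and the dag up to Markov equivalence. Given exact expectations of the observed variables, it uses a polynomial number of real-number operations. Hidden variables may lie at any depth, and observed variables may be causes as well as effects. No variable needs a child that is exclusively its own, and the loops of the skeleton may be arbitrarily numerous and short.

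## 1 Introduction

A good explanation often mentions things that nobody has measured. Symptoms are explained by diseases, and the diseases by predispositions that are further still from view. An empirical account of causation must say when the observations force such entities on us, and how the entities can be found.

For trees the answer is classical. Pearl and Tarsi [15] reconstructed trees of binary variables from their leaves, provided that every hidden node has three neighbors. Chang [4] treated larger domains with invertible transition matrices, and Mossel and Roch [13] learned such trees from samples. In a tree, however, no effect has two causes. Geiger, Paz and Pearl [6] studied *simple* dags, in which an effect may have any number of causes as long as these causes have disjoint ancestries. Their recovery algorithm requires all variables to be observed. They closed by asking for a counterpart of the Pearl–Tarsi algorithm for simple networks.

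Here is the obstacle. Tree methods look for three observed variables that become independent once a single hidden variable is fixed. A simple network may contain no such triple. Suppose there are four diseases $h_1,\dots,h_4$ and four findings $f_1,\dots,f_4$, and $h_i$ causes every finding except $f_i$. After we fix $h_4$, each pair of its findings still shares another hidden cause. In a deeper network the interfering causes are themselves related through variables that have no observed children.

Later work, much of it based on Kruskal's theorem [10, 1], goes beyond trees under other restrictions. Anandkumar and Valluvan [3] allow long loops under correlation decay. Parikh et al. [14] assume a known junction tree, and Anandkumar et al. [2] assume linearity and graph expansion. Kivva et al. [8], Lee and Gu [12], and Zhang, Wang and Gu [17] allow any dag among the hidden variables. They require every hidden variable to have observed children and every observed variable to be childless. In addition, [8] uses an oracle for mixture decomposition, while the conditions of [12, 17] need more than twice as many observed variables as hidden ones. Deep discrete hierarchies are identified by Gu and Dunson [7] when they are layered, and by Kong et al. [9] when hidden variables, or groups of them, have *pure* children, which have no other parents.

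We impose none of these restrictions. Our assumptions are the following.

1. The dag is simple, and all domains are finite.
2. Each variable has at least as many values as there are configurations of its parents.
3. The probability tables are strictly positive and avoid an explicit set of numerical coincidences, which has measure zero.
4. Each hidden variable has at least two children and at least three neighbors.

Assumptions 2 and 3 give each table full column rank, the analogue of invertibility in [4, 13]. This is a real restriction. It excludes a binary effect of several causes, which is allowed in [6, 7, 12, 17]. Under assumptions 1–3, we show that assumption 4 is necessary and sufficient for identification, and that it permits recovery in polynomial time from exact expectations. To our knowledge, neither the characterization nor the algorithm was previously known.

Two tools are borrowed. We decompose a family of matrices by means of its adjoint algebra, as in Wilson [16] and Garg, Kayal and Saha [5]. We also invert a table to recover the distribution of a cause from that of its effect, as in Kuroki and Pearl [11]. The new steps are a complete description of the adjoint algebra of any three variables in our networks, and a method for assembling whole tables from the partial views that triples provide.

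Section 2 states the assumptions formally. Section 3 presents the algorithm and the theorems that justify it, and Section 4 applies them to some familiar models. All proofs are in the appendix.

## 2 Hidden Variables: Background and Definitions

We write $\pi(v)$ for the parents of a node $v$, and $An(v)$ for its ancestors, including $v$ itself. A set $W$ is *ancestral* if $An(W)=W$. It is an *antichain* if no member is a proper ancestor of another. A *root* has no parents and a *sink* has no children.

**Definition** A dag is *simple* if at most one directed path leads from any node to any other.

This is equivalent to the definition in [6], which forbids two parents of a node to share an ancestor. We use three immediate consequences without further mention.

- A proper ancestor of $v$ has exactly one child in $An(v)$, called its child *toward* $v$.
- Different children of a node have no common descendant.
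- The members of an antichain contained in $An(v)$ have pairwise disjoint sets of ancestors.

Each variable $v$ has a finite number $\|v\|\ge2$ of values. For a set $C$ we put $\|C\|=\prod_{v\in C}\|v\|$. We regard $P(v)$ as a column vector, and $P(v,w)$ and $P(v\mid C)$ as matrices whose rows are indexed by the values of $v$.

**Definition** A *schema* consists of a simple dag on a set $V$, the numbers $\|v\|$, and a division of $V$ into *observed* and *hidden* variables. It is *wide* if $\|v\|\ge\|\pi(v)\|$ for every $v$. It is *branching* if every hidden variable has at least two children and at least three neighbors. A *network* on the schema assigns to each $v$ a strictly positive table $M_v=P(v\mid\pi(v))$. Its joint distribution $P$ is the product of these tables.

**Definition** A network on a wide schema is *regular* if it satisfies two conditions.

(R1) For every $v$ and every nonempty antichain $C$ of proper ancestors of $v$, all square submatrices of $P(v\mid C)$ are nonsingular.

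(R2) Distinct monomials in the marginal probabilities $P(v=s)$, $v\in V$, with all exponents at most 2, have distinct values.

Taking $C=\pi(v)$ shows that every table of a regular network has full column rank.

**Theorem 1** *On any wide schema, the regular networks form an open set whose complement lies in the zero set of a nonzero polynomial. In particular, almost every network is regular.*

**Definition** Two Bayesian networks with the same observed variables are *equivalent* if, after the hidden variables and their values are renamed, they have the same joint distribution over all variables, the same skeleton, and the same head-to-head connections $u\to v\leftarrow w$.

Equivalent wide networks can disagree on the direction of a link only if its two ends have equally many values.

It is convenient to treat observed and hidden variables alike. Given a branching network, attach to each observed variable $b$ three new children that are exact copies of $b$. Call these *leaves*, and denote the three copies of $b$ by $L(b)$. The enlarged dag is still simple. In it, every node of $V$ has a leaf below it and at least two children, and every root has at least three children. The words "sink" and "observed" continue to refer to the original dag.

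**Definition** Let $v\in V$. For each child $y$ of $v$ in the enlarged dag, the leaves equal to or descending from $y$ form a *lower side* of $v$. If $v$ has a parent, the leaves that share an ancestor with $v$ but do not descend from $v$ form its *upper side*. A side is *full* if $P(w,v)$ has rank $\|v\|$ for every leaf $w$ in it.

The sides of $v$ are nonempty and disjoint. There are at least three of them, of which at least two are lower. In a regular network all lower sides are full (Lemma 9 in the appendix).

**Definition** Let $a,b,r$ be distinct leaves, and consider the matrices $S_\rho=P(a,b,r=\rho)$. Let $U_a$ be the span of their columns and $U_b$ the span of their rows. The *adjoint algebra* $\mathcal A(a,b,r)$ consists of the linear maps $X$ on $U_a$ for which some linear map $Y$ on $U_b$ satisfies

$$XS_\rho=S_\rho Y^{T}\qquad\text{for all }\rho .$$

This algebra is found by solving linear equations whose coefficients are observed probabilities.

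## 3 The Main Result

The algorithm first uses triples of leaves to discover all the variables and their sides. From the sides it locates a sink and the parents of that sink. It then computes the sink's table and inverts it, after which the parents can be treated as observed and the sink can be discarded.

Let $n$ be the total number of variables, $q$ the largest domain size, and $d\ge1$ a bound on the number of parents of a node. The algorithm is not given these numbers.

**The Recovery Algorithm**

**Input:** An oracle that returns $E\big[\prod_{v\in S}f_v(v)\big]$ for a set $S$ of observed variables and real functions $f_v$, in a regular network on a wide, branching schema.

**Output:** An equivalent Bayesian network.

1. For every ordered triple $a,b,r$ of distinct leaves, find the primitive idempotents $X_s$ of the center of $\mathcal A(a,b,r)$. Split the table $P(a,b,r)$ into the pieces $X_sP(a,b,r)$.

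2. Factor the list of total masses of these pieces into the distributions of independent variables, as in the proof of Theorem 2. Call the resulting set of variables $B(a,b,r)$, and sum the pieces to obtain $P(a,b,r,v)$ for each member $v$. Match variables and values across triples, and with the observed variables, by their marginal probabilities.

3. For each variable $v$, collect the leaves that occur in triples with $v\in B(a,b,r)$. Place two of them on the same side exactly when they never occur together in such a triple. Determine which sides are full.

4. For each observed $b$, let $\pi^*(b)$ be the set of variables having $L(b)$ as a full side. If all these sets are empty, record the remaining observed variables as roots, with their marginals, and stop. Otherwise choose $b$ with $\pi^*(b)\ne\emptyset$.

5. Compute $P(b\mid\pi^*(b))$. If $\pi^*(b)$ has one member, this is available from step 2. Otherwise proceed as follows.

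   (a) For each member of $\pi^*(b)$, *select* its two smallest full sides other than $L(b)$, or one if it has only one. Number the members $g_1,\dots,g_k$ so that their smallest selected sides $\Gamma_1,\dots,\Gamma_k$ have nondecreasing cardinalities.

   (b) For $i=1,\dots,k$, choose a leaf $a\in\Gamma_i$. Form a set $R$ by taking one leaf outside $\Gamma_i$ from each selected side of $g_i,\dots,g_k$ that differs from $\Gamma_i$. Let $\mathcal S_i$ be the span of all the matrices
   $$P(a,b,R=\rho)\,(E_{1,s_1}\cdots E_{i-1,s_{i-1}})^T .$$
   For each value $s$ of $g_i$, find matrices $X,Y$ solving the linear system
   $$XS=SY^T\quad(S\in\mathcal S_i),\qquad P(a,b)\,Y^T=P(a,b,g_i=s),\tag{1}$$
   and set $E_{i,s}=Y$.

   (c) Normalize the vectors $E_{1,s_1}\cdots E_{k,s_k}P(b)$ to obtain the columns of the table.

6. Record $\pi^*(b)$ as the parents of $b$, together with this table. Delete $b$ and declare the members of $\pi^*(b)$ observed, answering queries about them by inverting the table. Return to step 1.

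In Theorems 2–5 the network is regular and its schema is wide and branching.

**Theorem 2** *For any three distinct leaves there is a set $B=B(a,b,r)\subseteq V$ of mutually independent variables such that the pieces found in step 1 are exactly the tables $P(a,b,r,B=s)$. The masses of the pieces determine the individual members of $B$ and their values, in polynomial time.*

Thus the algorithm never invents a variable. The leaves $a,b,r$ need not be independent given $B$, and the pieces may have high rank. Any remaining dependence lies outside the center of the algebra or acts within the pieces.

**Theorem 3** *If $v\in B(a,b,r)$, then $a,b,r$ lie on three different sides of $v$. Conversely, if $a$ and $b$ lie on different lower sides of $v$ and $r$ lies on a third side, then $v\in B(a,b,r)$.*

Every variable has two lower sides and a third side. Hence no variable is missed, and any two leaves on different sides of $v$ occur together in a triple that reveals $v$. This justifies step 3. It also shows that three-variable marginals determine the number of hidden variables and the distribution of each.

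**Theorem 4** *If $b$ is a sink, then $\pi^*(b)=\pi(b)$. If $b$ is observed, is not a sink, and has $\pi^*(b)\neq\emptyset$, then $\pi^*(b)=\{g\}$, where $b$ is a root, $g$ is its only child in $V$, $b$ is the only parent of $g$, and $\|b\|=\|g\|$.*

In the second case the link $b\to g$ can be reversed without changing the joint distribution, so it does no harm to treat $b$ as a sink.

Triples need not show how all the parents of $b$ act together. One would like to measure each parent through its other descendants. But those descendants may also depend on the remaining parents, through tables that are still unknown. The ordering in step 5(a) breaks this circle. When $g_i$ is treated, each other parent has already been treated, or is an ancestor of $a$, or can be measured outside $\Gamma_i$.

**Theorem 5** *Let $b$ be a sink with at least two parents. The choices in step 5 can be made, and system (1) has a solution. In every solution, $Y$ fixes the columns of $M_b$ in which $g_i=s$ and annihilates the other columns. Consequently step 5 returns $M_b$.*

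We measure time in exact real arithmetic. Finding the eigenvalues of a matrix of order at most $q$, and drawing a uniform random number from $[0,1]$, count as elementary operations.

**Theorem 6** *Given the oracle for a regular network on a wide, branching schema, the algorithm outputs an equivalent network. Each query involves at most $2d+1$ observed variables. A randomized implementation succeeds with probability one and uses a number of operations and queries polynomial in $n$ and $q$, with an exponent independent of $d$.*

*In particular, two regular networks on wide, branching schemas are equivalent whenever they have the same observed distribution. The two schemas are not assumed to have the same dag, number of hidden variables, or hidden domain sizes.*

The branching condition cannot be relaxed.

**Theorem 7** *If a wide schema is not branching, then every regular network on it shares its observed distribution with infinitely many pairwise inequivalent regular networks on the same schema.*

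Call a schema *generically identifiable* if almost every network on it is equivalent to all networks on that schema, regular or not, that have the same observed distribution.

**Corollary 8** *A wide schema is generically identifiable if and only if every hidden variable has at least two children and at least three neighbors.*

## 4 Trees, Diagnostic Networks and Parallel Chains

A rooted tree whose variables have equally many values is wide. It is branching exactly when every hidden node has at least three neighbors. For generic parameters, Corollary 8 therefore reduces to the criterion of [15, 4].

Next, return to the four diseases of the introduction. Let the diseases be binary and let each finding have eight values. For copies of $f_1,f_2,f_3$, the proof of Theorem 2 shows that the adjoint algebra is the direct sum of two algebras of $2\times2$ matrices. The two summands correspond to the values of $h_4$. The matrices within each summand come from $h_3$, which affects $f_1$ and $f_2$ but is invisible to $f_3$. The center isolates $h_4$, and the other triples isolate the other diseases. Step 5 then recovers all four $8\times8$ tables.

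The same dag with binary findings has 36 parameters, while the observed distribution has only 15. So the width assumption cannot simply be omitted. Neither can simplicity. Let a hidden root have three observed children $a,b,c$, and add the link $a\to b$. The pair $(a,b)$ now behaves as one child with an arbitrary table, and the construction that proves Theorem 7 applies however large the observed domains are.

Finally, consider $k$ independent hidden Markov chains with time-dependent transitions, as in a factorial hidden Markov model. Each observation depends on at most one node from each chain and has at least as many values as its parents have jointly. Suppose every node has an observed child, and the first and last nodes of each chain have two. This schema is simple, wide and branching. For generic parameters, Theorem 6 recovers the number of chains, their transitions, the nodes that each observation reads, and all the observation tables. A chain is recovered up to the placement of its root. The joint state of the chains has at least $2^k$ values, but the running time is polynomial in $n$ and $q$.

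## 5 Summary and Discussion

For simple networks with generic tables of full column rank, a count of children and neighbors decides whether the hidden variables can be identified. When they can, the whole network is computable in polynomial time from exact expectations. Within this class, hidden variables can be discovered even when their effects overlap at every level.

Three limitations remain. First, width makes domain sizes grow wherever causes meet. Some condition of this kind is needed, as Section 4 shows. Even for trees, learning from samples without a rank condition is as hard as learning noisy parities [13]. It would be valuable to know whether it suffices for each hidden variable to have a few children with full-rank tables.

Second, we have proved no bound on sample size. The algorithm tests ranks and equalities, and it uses (R2) to recognize a variable by its marginal distribution. A practical version would need quantitative forms of (R1) and (R2).

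Third, the branching condition excludes a hidden root with exactly two children, which is the textbook spurious correlation $a\leftarrow c\to b$. Theorem 7 shows that the distribution of such a root is never determined. It does not rule out recovering the dag alone, a question we have not addressed.

## Appendix: Proofs

**Definition** Let $W$ be ancestral and let $R$ be a set of nodes outside $W$. The *exit set of $W$ toward $R$* consists of the nodes of $W$ that have a child in $An(R)\setminus W$.

**Lemma 9** *Consider a network, with or without attached leaves, whose tables have full column rank. Let $Z$ be the exit set of $W$ toward $R$.*

*(a) The functions $E[\varphi(R)\mid W]$ are exactly the functions of $Z$.*

*(b) If $R=\{r\}$, then $Z$ is an antichain, $P(r\mid W)=P(r\mid Z)$, and the matrix $P(r\mid Z)$ has full column rank.*

*(c) An antichain $C$ of proper ancestors of $v$ is the exit set of $An(C)$ toward $v$. Hence $P(v\mid C)$ has full column rank.*

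**Proof:** (a) List $An(R)\setminus W$ in a topological order $y_1,\dots,y_m$. The distribution of these nodes given $W$ is the product of their tables, which involves $W$ only through $Z$. So $E[\varphi(R)\mid W]$ is a function of $Z$.

Conversely, let $f_0$ be a function of $Z_0=Z$. For each node of $Z$, and for each $y_j\notin R$, designate one of its children among $y_1,\dots,y_m$. We define sets $Z_i$, and functions $f_i$ of $Z_i$, by induction. Let $F$ consist of the members of $Z_{i-1}$ whose designated child is $y_i$. If $F$ is empty, change nothing. Otherwise put $Z_i=(Z_{i-1}\setminus F)\cup\{y_i\}$. For each fixed value $z$ of $Z_{i-1}\setminus F$, choose $f_i(z,\cdot)$ so that

$$\sum_y f_i(z,y)\,M_{y_i}(y\mid u)=f_{i-1}(z,u_F)\quad\text{for every value }u\text{ of }\pi(y_i).$$

This is possible because $M_{y_i}$ has full column rank. Then $E[f_i\mid W,y_1,\dots,y_{i-1}]=f_{i-1}$. A node outside $R$ is removed when its designated child is reached, so $Z_m\subseteq R$. Take $\varphi=f_m$.

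(b) Suppose $z\in Z$ were a proper ancestor of $z'\in Z$. One path from $z$ to $r$ would leave $W$ at once, and another would stay in $W$ as far as $z'$. This contradicts simplicity. By (a), $P(r\mid W)$ depends only on $Z$, and its rows span all functions of $Z$.

(c) For $c\in C$, the child toward $v$ lies outside $An(C)$, since $C$ is an antichain. For any other node of $An(C)$, the child toward $v$ lies inside $An(C)$. □

**Proof of Theorem 1:** Regularity requires finitely many polynomials in the free table entries to be nonzero. It suffices to show that none of them vanishes identically.

For (R1), write $P(v\mid C)=M_vK$, where $K=P(\pi(v)\mid C)$ does not involve $M_v$. Since the schema is wide, we may choose all tables with full column rank. Then $K$ has full column rank, by Lemma 9(c). Keep $K$ fixed and let the first $\|v\|-1$ rows of $M_v$ range over all real vectors, the last row being determined by the column sums. Then $M_vK$ ranges over all real matrices with unit column sums. Any given minor is nonzero for one of these matrices: put an identity matrix in its position and zeros elsewhere in its columns.

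For (R2), take tables whose columns are identical. The marginals then range freely over a product of simplices. On that product the functions $P(v=s)$ are nonconstant and pairwise nonproportional affine forms. By unique factorization, distinct monomials in them are distinct polynomials. □

**Proof of Theorem 2:** We first put the matrices $S_\rho$ in a normal form, and then compute their algebra.

*The relevant nodes.* Let $W=An(a)\cup An(b)$, and let $Z$ be its exit set toward $r$. By Lemma 9, $Z$ is an antichain in $An(r)$, and the matrices $S_\rho$ have the same span as the matrices $P(a,b,Z=z)$.

Split $Z$ into $Z_a$, $Z_b$ and $Z_0$, consisting of the ancestors of $a$ only, of $b$ only, and of both. Put $Z_1=Z_a\cup Z_b$. Let $C$ be the set of common ancestors of $a$ and $b$ none of whose children is a common ancestor. It is an antichain, and every common ancestor lies in $An(C)$. Define

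$$C_w=C\cap An(w)\quad(w\in Z_1),\qquad C'=C\setminus\bigcup_{w\in Z_1}C_w,\qquad Z^c=Z\cap An(c)\quad(c\in C').$$

The sets $An(x)$, for $x\in Z_1\cup C'$, are pairwise disjoint. Indeed, $Z_1$ is an antichain in $An(r)$, and $C'$ is an antichain in $An(a)$. If $w\in Z_1$ and $c\in C'$, then $c\notin An(w)$ by definition, and $w\notin An(c)$ because $w$ is not a common ancestor. So $\{w,c\}$ is an antichain in $An(a)$ or in $An(b)$.

Let $W_0$ be the union of these disjoint ancestral sets. They are mutually independent. Since $W_0$ contains all common ancestors, $a$ and $b$ are independent given $W_0$. Since $Z$ is an antichain, the sets $Z^c$ are disjoint with union $Z_0$. Put

$$A=Z_a\cup C'\cup\bigcup_{w\in Z_b}C_w,\qquad A'=Z_b\cup C'\cup\bigcup_{w\in Z_a}C_w .$$

The set $A$ is an antichain, and we claim that $W_0\cap An(a)=An(A)$. The only case to check is a node of $An(w)\cap An(a)$ with $w\in Z_b$. Such a node is a common ancestor, so it lies in $An(c)$ for some $c\in C$, and the disjointness just proved forces $c\in C_w$. By Lemma 9, $P(a\mid W_0)=P(a\mid A)$, and this matrix has full column rank. The same holds for $b$ and $A'$.

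*The normal form.* For $w\in Z_1$ and a value $s$ of $w$, let $e_{w,s}$ be the corresponding unit vector in $\mathbb R^{\|w\|}$, and let $k_{w,s}=P(C_w,\,w=s)\in\mathbb R^{\|C_w\|}$. For a value $z$ of $Z_1$ and a value $\zeta$ of $Z_0$, put

$$\alpha_z=\bigotimes_{w\in Z_a}e_{w,z_w}\otimes\bigotimes_{w\in Z_b}k_{w,z_w},\qquad \beta_z=\bigotimes_{w\in Z_a}k_{w,z_w}\otimes\bigotimes_{w\in Z_b}e_{w,z_w},$$

and $\Lambda_\zeta=\operatorname{diag}P(C',Z_0=\zeta)$. The independences above give

$$P(a,b,Z_1=z,Z_0=\zeta)=P(a\mid A)\,\big(\alpha_z\beta_z^T\otimes\Lambda_\zeta\big)\,P(b\mid A')^T.\tag{2}$$

The outer factors have full column rank, so we may compute the algebra from the middle factors.

By Lemma 9(c), $\|w\|\ge\|C_w\|$. By (R1), any $\|C_w\|$ of the vectors $k_{w,s}$ form a basis. This also holds when $C_w$ is empty, since the vectors are then positive scalars. In particular, the $\alpha_z$ span their ambient space, and so do the $\beta_z$. Call $w$ *square* if $\|w\|=\|C_w\|$, and define

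$$B=\{w\in Z_1: w\text{ is square}\}\cup\{c\in C':Z^c\neq\emptyset\}.\tag{3}$$

The members of $B$ are mutually independent.

*The algebra.* Suppose $X,Y$ satisfy the adjoint equations for the middle factors of (2). The matrix $\Lambda=\sum_\zeta\Lambda_\zeta$ is invertible. Sum the equations over $\zeta$ and compare column spaces and row spaces. This yields matrices $X_z,Y_z$ with

$$X(\alpha_z\otimes x)=\alpha_z\otimes X_zx,\qquad Y(\beta_z\otimes x)=\beta_z\otimes Y_zx\qquad\text{for all }x.$$

The equations now read $X_z\Lambda_\zeta=\Lambda_\zeta Y_z^T$. They hold if and only if $Y_z^T=\Lambda^{-1}X_z\Lambda$ and $X_z$ commutes with each matrix

$$\Lambda_\zeta\Lambda^{-1}=\operatorname{diag}P(Z_0=\zeta\mid C').$$

We have $P(Z_0\mid C')=\prod_cP(Z^c\mid c)$. If $Z^c\ne\emptyset$, different values of $c$ give different distributions of $Z^c$. This is obvious when $Z^c=\{c\}$. Otherwise $Z^c$ is an antichain of proper ancestors of $c$, and (R1) shows that no two rows of $P(c\mid Z^c)$ are proportional. So the commutation condition says precisely that $X_z$ is block diagonal, with one block for each value of $B\cap C'$.

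Now let $w\in Z_1$ be nonsquare, and fix all coordinates of $z$ except $z_w=s$. Abbreviate $X_z$ to $X^{(s)}$. Any $\|C_w\|+1$ of the vectors $k_{w,s}$ satisfy a linear relation $\sum_s\gamma_sk_{w,s}=0$. This relation is unique up to scale, and all its coefficients are nonzero. If $w\in Z_b$, the linearity of $X$ gives

$$\sum_s\gamma_s\,k_{w,s}\otimes X^{(s)}=0 .$$

Applying uniqueness to each matrix entry shows that these $X^{(s)}$ are equal. Any two values of $w$ belong to such a family, so $X_z$ does not depend on $z_w$. If $w\in Z_a$, the same argument applies to $Y$, with the same conclusion.

Conversely, take any block diagonal matrices $X_z$ that depend only on the square coordinates of $z$, and put $Y_z^T=\Lambda^{-1}X_z\Lambda$. For a square $w$, both $(e_{w,s})_s$ and $(k_{w,s})_s$ are bases. Hence these matrices define linear maps $X$ and $Y$, which satisfy the adjoint equations.

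We conclude that $\mathcal A(a,b,r)$ is a direct sum of full matrix algebras, one for each value $s$ of $B$. The primitive idempotents of its center are the identity elements $X_s$ of the summands. By (2), $X_s$ carries $P(a,b,Z)$ to $P(a,b,Z,B=s)$. Since $P(r\mid W)=P(r\mid Z)$, it carries $P(a,b,r)$ to $P(a,b,r,B=s)$.

*Separating the members of $B$.* The pieces have masses $p_s=\prod_{v\in B}P(v=s_v)$, but they arrive without labels. By (R2), $p_sp_t=p_{s'}p_{t'}$ if and only if $\{s_v,t_v\}=\{s'_v,t'_v\}$ for every $v\in B$. Therefore two distinct values $s,t$ differ in exactly one coordinate if and only if no other unordered pair has the same product.

Join all such pairs by edges. Distance in the resulting graph is the number of differing coordinates. Fix a vertex $o$. Its neighbors fall into disjoint cliques, one for each $v\in B$, and the vertices of a clique correspond to the values of $v$ other than $o_v$. For $t$ in the clique of $v$, a vertex $s$ has $s_v=t_v$ exactly when $s$ is closer to $t$ than to $o$. If this holds for no $t$ in the clique, then $s_v=o_v$. This recovers all coordinates, in time polynomial in $\|B\|\le q$.

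Finally, (R2) makes all the numbers $P(v=s)$ distinct. They therefore name variables and values consistently across triples. □

**Proof of Theorem 3:** We use the notation of the preceding proof and the description (3) of $B$.

Let $v\in B\cap C'$. Then $a$ and $b$ lie on different lower sides of $v$. If $v\in Z$, its child toward $r$ is outside $W$, so $r$ lies on a third lower side. Otherwise some proper ancestor of $v$ belongs to $Z$. The unique path from that ancestor to $r$ leaves $W$ at once, and so avoids $v$. Hence $r$ does not descend from $v$, and it lies on the upper side.

Let $v\in B\cap Z_a$. Its child toward $a$ is in $W$ and its child toward $r$ is not, so $a$ and $r$ lie on different lower sides. Since $v$ is square, $C_v\ne\emptyset$. Thus $b$ shares an ancestor with $v$ without descending from it, and lies on the upper side. The case $v\in Z_b$ is symmetric.

Conversely, let $a$ and $b$ lie on different lower sides of $v$, so that $v\in C$. If $r$ lies on a third lower side, then $v\in Z$. Because $Z$ is an antichain, $v\in C'$ and $Z^v=\{v\}$.

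If $r$ lies on the upper side, then $v$ is not an ancestor of any member of $Z$, so again $v\in C'$. Follow a path to $r$ from a common ancestor of $v$ and $r$, and let $x$ be its last node in $An(v)$. Then $x\ne v$. The children of $x$ toward $a$ and toward $b$ both equal its child toward $v$. The next node of the path is therefore outside $W$, and $x\in Z^v$. In both cases $v\in B$. □

**Proof of Theorem 4:** If $b$ is a sink, then $L(b)$ is a lower side, and hence a full side, of each parent of $b$.

Suppose $L(b)$ is the lower side of some $g$ through the child $y$. Then $y\in V$, and $b$ is the only observed variable equal to or below $y$. A hidden $y$ would have two children leading to different observed variables. So $y=b$. A child of $b$ in $V$ would lead to another observed variable, so $b$ is a sink and $g\in\pi(b)$.

Suppose instead that $L(b)$ is the upper side of $g$, and is full. If $x$ is a proper ancestor of $g$, every child of $x$ other than the one toward $g$ leads only to leaves of this upper side. Apply this to a root $x$ above $g$. If $x$ were hidden, it would have two such children, leading to different observed variables. So $x$ is observed. Its own copies lie on the upper side, whence $x=b$. For the same reason, $b$ has no child in $V$ except the one toward $g$.

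Any other proper ancestor of $g$ would be a proper descendant of $b$. It would have a child not toward $g$, and so would contribute leaves outside $L(b)$ to the upper side. Thus $b$ is the only proper ancestor of $g$. Fullness gives $\|b\|\ge\|g\|$, and width gives the reverse inequality. In this case $b$ is not a sink and $g$ is its only child in $V$, so $\pi^*(b)=\{g\}$. □

**Proof of Theorem 5:** Each parent of $b$ has a lower side other than $L(b)$, and it has at most one upper side. So at least one of its selected sides is lower. For $j\ge i$, a selected side of $g_j$ is at least as large as $\Gamma_i$. If it differs from $\Gamma_i$, it has a leaf outside $\Gamma_i$. Hence $R$ can be chosen, and $|R|\le2k-1$. Neither $a$ nor any member of $R$ is a copy of $b$. The table $P(a,b,g_i)$ is known by Theorem 3.

We use induction on $i$, and write $g=g_i$ and $\Gamma=\Gamma_i$. Given its parents, $b$ is independent of $a$ and $R$. By the induction hypothesis, $\mathcal S_i$ is therefore spanned by the matrices

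$$P(a,b,R=\rho,\,g_1=s_1,\dots,g_{i-1}=s_{i-1}).$$

*Existence.* Let $R'$ be the set of all leaves outside $\Gamma$. It contains $R$ and $L(b)$. We first find a set $A^*\ni g$ such that $a$ is independent of $R'$ given $A^*$, and $P(a\mid A^*)$ has full column rank.

Let $W'=An(R')$, which contains $g$, and let $A$ be its exit set toward $a$. If $\Gamma$ is a lower side, the child of $g$ toward $a$ lies outside $W'$. Then $g\in A$, and $A^*=A$ will do by Lemma 9(b).

Suppose $\Gamma$ is the upper side. Then $g\notin A$, and a proper ancestor of $g$ has no child in $W'$ except the one toward $g$. This has two consequences. First, given $g$, the proper ancestors of $g$ are independent of the rest of $W'$. Second, $A_1=A\cap An(g)$ is the exit set of $An(g)$ toward $a$, so that

$$P(a\mid g)=P(a\mid A_1)\,P(A_1\mid g).$$

Since $\Gamma$ is full, $P(A_1\mid g)$ has full column rank. Put $A^*=\{g\}\cup(A\setminus A_1)$. By the first consequence, the distribution of $a$ given $A^*$ and $R'$ is the matrix $P(a\mid A)\,(P(A_1\mid g)\otimes I)$. It does not involve $R'$, and it has full column rank.

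In either case, let $X$ fix the columns of $P(a\mid A^*)$ in which $g=s$ and annihilate the others. Let $Y$ do the same to the columns of $M_b$. Then

$$X\,P(a,b,R=\rho)=P(a,b,R=\rho,g=s)=P(a,b,R=\rho)\,Y^T .$$

On the column space of $M_b$, the matrix $Y$ commutes with the earlier matrices $E_{j,s_j}$. Multiplying on the right by their transposes gives the first part of (1). Summing over $\rho$ gives the second.

*Uniqueness.* Let $(X,Y)$ be the difference of two solutions. We must show that $YM_b=0$. Let $Q$ consist of the parents of $b$ that are ancestors of $a$, and let $T=\pi(b)\setminus Q$.

We claim that $S_t=P(a,b,T=t)$ belongs to $\mathcal S_i$ for every value $t$. Let $g_j\in T$ with $j\ge i$. A selected lower side of $g_j$ does not contain $a$. So it differs from $\Gamma$ and contains a leaf of $R$. The child of $g_j$ toward that leaf lies neither in $An(a)$ nor in $An(b)$. Hence $g_j$ belongs to the exit set of $An(a)\cup An(b)$ toward $R$. By Lemma 9(a), a linear combination over $\rho$ fixes the values of all these parents simultaneously. The parents $g_j$ with $j<i$ already have fixed values in the spanning matrices, and we sum out those that belong to $Q$. This proves the claim.

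Write $S_t=A_tD_tM_t^T$, where

$$A_t=P(a\mid Q,T=t),\qquad D_t=\operatorname{diag}P(Q,T=t),\qquad M_t=P(b\mid Q,T=t).$$

The set $Q$ is contained in the exit set of $An(b)\setminus\{b\}$ toward $a$. By Lemma 9(a), the rows of $A_t$ span all functions of $Q$. So $A_tD_t$ has a left inverse. Applying it to $XS_t=S_tY^T$ shows that $Y$ maps the column space of $M_t$ into itself.

The second part of (1) now gives

$$0=Y\,P(a,b)^T=\sum_t YM_tD_tA_t^T .$$

The column spaces of the different $M_t$ are linearly independent, because $M_b$ has full column rank. So each term vanishes. Since $D_tA_t^T$ has a right inverse, $YM_t=0$ for every $t$. This completes the induction.

It follows that $E_{1,s_1}\cdots E_{k,s_k}P(b)=P(b,g_1=s_1,\dots,g_k=s_k)$. Normalizing this vector gives the corresponding column of $M_b$. □

**Proof of Theorem 6:** We use induction on $n$. If the dag has no links, it has no hidden variables, and step 4 stops with the correct answer. Otherwise some sink has a parent. That sink is observed, so step 4 chooses a variable $b$.

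In both cases of Theorem 4, $b$ is independent of the remaining variables of $V$ given $\pi^*(b)$. The table $P(b\mid\pi^*(b))$ has full column rank, and Theorems 2, 3 and 5 show that it is computed correctly.

Delete $b$ and declare $\pi^*(b)$ observed. In the second case of Theorem 4, give the new root $g$ its marginal distribution. The resulting network represents the marginal of $P$ on $V\setminus\{b\}$. It is wide and regular. It is also branching, because no variable that remains hidden was adjacent to $b$.

We next simulate its oracle. Given a query $\prod_{v\in S}f_v$, let $S_1$ be the set of newly observed variables in $S$. If $S_1$ is nonempty, solve for a function $\varphi$ with

$$E[\varphi(b)\mid\pi^*(b)]=\prod_{v\in S_1}f_v(v).$$

Replace the factors indexed by $S_1$ with $\varphi(b)$. The expectation is unchanged. The new query is again a product, and it involves no more variables than before.

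By induction, the algorithm returns a network equivalent to the reduced one. Attaching $b$ with its table restores the joint distribution and the skeleton. If $b$ was a sink, this also restores the head-to-head connections at $b$. In the other case of Theorem 4, the link between $b$ and $g$ belongs to no head-to-head connection in either network. So the output is equivalent to the original network. Since the algorithm sees only the observed distribution, the uniqueness statement follows.

It remains to count operations. There are at most $n$ deletions, and each round examines $O(n^3)$ triples. For each triple, the algebra and its center are found by solving linear systems of size polynomial in $q$. The idempotents are found by simultaneously diagonalizing a basis of the center. Each query passes back through at most $n$ rounds and becomes one query to the original oracle. It involves at most three variables in step 1, and at most $|R|+2\le2d+1$ in step 5.

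The only potentially expensive operation is the enumeration of the values $\rho$ in step 5(b). In its place, use $q^2$ matrices of the form

$$\sum_\rho\ \prod_{r\in R}f_r(\rho_r)\;P(a,b,R=\rho),$$

drawing all the values of the functions $f_r$ independently and uniformly from $[0,1]$. Each matrix costs at most $q^2$ queries. The matrices of this form span the same space as the matrices $P(a,b,R=\rho)$, and that space has dimension at most $q^2$. A random one lies in a given proper subspace only if a nonzero polynomial in the random numbers vanishes. So $q^2$ draws span the space with probability one.

Finally, there are at most $\|\pi(b)\|\le q$ tuples $(s_1,\dots,s_k)$, and $k\le\log_2q$. All the remaining work is therefore polynomial in $n$ and $q$. □

**Proof of Theorem 7:** Some hidden variable $h$ either has at most one child, or is a root with exactly two children. Let $p=P(h)$, and let $G$ be a matrix close to the identity with unit column sums.

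Suppose $h$ has at most one child. Replace $M_h$ by $GM_h$. If there is a child $y$, replace $M_y$ by $M_y(G^{-1}\otimes I)$, where $G^{-1}$ acts on the index of $h$. The two changes cancel when $h$ is summed out.

Suppose $h$ is a root with children $y$ and $y'$. Define $H$ by

$$H^T=\operatorname{diag}(Gp)^{-1}\,G\,\operatorname{diag}(p).$$

It has unit column sums and is close to the identity. Replace $p$ by $Gp$, $M_y$ by $M_y(G^{-1}\otimes I)$, and $M_{y'}$ by $M_{y'}(H\otimes I)$. Since $G^{-1}\operatorname{diag}(Gp)H^T=\operatorname{diag}(p)$, the changes again cancel when $h$ is summed out.

In both cases the joint distribution of all the other variables is preserved. For $G$ close enough to the identity, the new tables are strictly positive and the network is regular. The new marginal $Gp$ of $h$ ranges over a neighborhood of $p$ in the simplex. Equivalent networks have the same finite set of marginal probabilities, so infinitely many of these networks are pairwise inequivalent. □

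**Proof of Corollary 8:** Necessity follows from Theorems 1 and 7.

For sufficiency, let the schema be wide and branching, with $m$ free parameters. Let $\Phi$ be the polynomial map from the parameters to the observed distribution. By Theorem 6, regular networks with the same image are equivalent. There are only finitely many renamings, so $\Phi$ is finite-to-one on the regular networks.

By Theorem 1, the irregular networks form a semialgebraic set of dimension less than $m$. Its image under $\Phi$ also has dimension less than $m$. A finite-to-one semialgebraic map preserves dimension, so the regular networks that map into this image form a set of measure zero. Every other regular network shares its observed distribution only with regular networks, and these are equivalent to it. □
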